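# Positive Definite Kernels That Ignore Short-Range Error Correlation, and What They Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smoothing kernel with $K(0)=0$ protects cross-validation against correlated errors. Such a kernel is not positive definite, so a least squares support vector machine (LS-SVM) cannot use it. We ask whether a positive definite kernel can give the same protection, and at what cost.

First, we add an explicit band matrix to the kernel matrix and show that ordinary leave-one-out cross-validation becomes asymptotically optimal without knowledge of the correlation. This holds for short-memory linear errors with enough moments, on tuning grids with vanishing leverages that satisfy two conditions on the risk.

Second, we consider monotone estimators, which include LS-SVM and convex penalized least squares with fixed tuning parameters. We require each fitted value to ignore its neighbors within a growing range $r$. For Gaussian errors with a continuous positive spectrum on a periodic lattice, we find the exact asymptotic minimax risk over a Sobolev ball. It involves Turán's extremal constant. For a curve with two derivatives and $r=o(n)$, the protection is free if and only if $r=o(n^{2/5})$, and beyond this point the risk is of order $(r/n)^{4/3}$. Without monotonicity it is free for all $r=o(n^{4/5})$.

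**Keywords:** nonparametric regression, correlated errors, cross-validation, positive definite kernel, minimax risk, Turán constant

## 1. Introduction

Kernel methods estimate a regression function without a parametric model, but they must be tuned from the data. Consider fixed design points $x_1,\dots,x_n$ and observations

$$Y_i=m(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are stationary with mean zero, autocovariances $\gamma_k$, variance $\sigma^2=\gamma_0$ and covariance matrix $\Sigma$. We also write $m$ for the vector $(m(x_i))$. Leave-one-out cross-validation (LCV) is unreliable in this model, because the neighbors of a deleted observation help to predict its error (Hart, 1991; Chu & Marron, 1991).

For local averaging there is a remedy that needs no estimate of $\Sigma$. With a bimodal kernel satisfying $K(0)=0$, the leading correlation term drops out of the LCV score (Kim et al., 2009; De Brabanter et al., 2011, 2018). De Brabanter et al. (2011, Theorem 6) also showed that such a kernel cannot be positive definite. For LS-SVM they therefore changed the criterion and deleted a block of observations.

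That theorem excludes one particular device. It does not answer the following question.

> *Can a positive definite kernel make ordinary leave-one-out cross-validation ignore the correlation? If so, what does positive definiteness cost?*

Theorem 3 gives an explicit kernel that does so for short-memory linear errors, under conditions on the tuning grid. Theorem 7 gives the cost, with its exact constant, in a periodic Gaussian model of any dimension. Roughly speaking, if a smoothing window holds $nh$ observations, then an indefinite smoother can ignore $o(nh)$ neighbors at no first-order cost, while a positive definite one can ignore only $o(\sqrt{nh})$. The lower bound also covers nonlinear estimators, provided they are monotone.

Earlier treatments of penalized regression under correlation follow three routes.

- One may model the correlation, or correct the criterion with a known or estimated covariance (Wang, 1998; Rabinowicz & Rosset, 2022; Atanasov, Zavatone-Veth & Pehlevan, 2024).
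- One may delete neighborhoods (Chu & Marron, 1991), which Wood (2024) made computationally cheap.
- One may calibrate a model selection penalty from the data (Caron Parte, Dedecker & Michel, 2026).

Estimators constrained to ignore correlated neighbors, exactly or on average, also occur in image denoising (Broaddus et al., 2020; Tachella, Davies & Jacques, 2025), without a positivity constraint. We know of no earlier construction of a positive definite kernel with this property, and of no earlier bound on its cost.

Our proofs borrow three classical tools. The final step of Theorem 3 follows Li (1987). The lower bound uses the least favorable prior of Pinsker (1980) through the van Trees inequality, as in Belitser & Levit (1995). Testing a positive semidefinite matrix with prescribed zeros against one with the complementary support is the idea behind the bounds of Delsarte (1973) and Lovász (1979).

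Throughout, a positive definite kernel may have a singular kernel matrix, and errors of estimation are measured at the design points.

## 2. Problems With Positive Definiteness

Let $n\ge2$, let $\Omega\succeq0$ be a kernel matrix and let $\gamma>0$ be the regularization parameter. LS-SVM (Suykens et al., 2002) solves

$$(\Omega+I/\gamma)a+b1_n=Y,\qquad 1_n^Ta=0,$$

and returns $\Omega a+b1_n=SY$. We call $S$ the hat matrix. If $HY$ is the vector of leave-one-out predictions, then $\mathrm{LCV}=n^{-1}\|Y-HY\|^2$. As in Lemma 2 of De Brabanter et al. (2011),

$$\mathbf E[\mathrm{LCV}]=\frac1n\mathbf E\|m-HY\|^2+\sigma^2-\frac2n\operatorname{tr}(H\Sigma). \tag{2}$$

The last term is the one to be removed.

**Definition 1 (Blindness)** *Let $D$ be a symmetric set of nonzero lags. An estimator $\hat m:\mathbb R^n\to\mathbb R^n$ is $D$-blind if $\hat m_i(y)$ does not depend on $y_{i'}$ whenever $i-i'\in D$.*

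**Lemma 2**

1. *A matrix $S$ is an LS-SVM hat matrix if and only if it is symmetric, $S1_n=1_n$, and its eigenvalues on $1_n^\perp$ lie in $[0,1)$.*
2. *With $\Delta=\operatorname{diag}(S)$, we have $H=(I-\Delta)^{-1}(S-\Delta)$.*
3. *$S$ is $D$-blind if and only if $\operatorname{tr}(H\Sigma)=0$ for every covariance matrix $\Sigma$, stationary or not, whose off-diagonal entries vanish at lags outside $D$.*

Proof: see Appendix A. ■

Thus blindness concerns only off-diagonal entries of $S$. The obstruction to a positive definite bimodal kernel is a zero diagonal, and blindness does not require one.

There is, however, a second obstruction, which we first describe informally. Suppose that $S\succeq0$ is blind to the lags $1,\dots,r$, and put $W_{ij}=(1-|i-j|/r)_+$. Then $W\succeq0$ and $\operatorname{tr}S=\operatorname{tr}(SW)$. A smoother with bandwidth $h$ reproduces about $1/h$ slowly varying vectors, and $W$ multiplies each of them by about $r$. Hence $\operatorname{tr}S\gtrsim r/h$. This forces a variance of order at least $(r/nh)^2$, to be compared with the usual $1/(nh)$. The next section makes this comparison exact.

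## 3. New Developments for Positive Definite Kernels

We first construct a kernel that stays on the harmless side of this obstruction. We then determine the price of blindness and show that positivity is responsible for it.

### 3.1 A Correction of the Kernel Matrix

Start from any LS-SVM with hat matrix $S$. Let $\eta=\max_iS_{ii}$ be its largest leverage and put $p=\lfloor\eta^{-1/3}\rfloor$. Define the band matrix $P$ by

$$P_{ii}=(p-1)S_{ii},\qquad P_{ij}=-\Big(1-\frac{|i-j|}{p}\Big)_+S_{ij}\quad(i\ne j). \tag{3}$$

The off-diagonal entries of $S+P$ are $S_{ij}\min(1,|i-j|/p)$. This is the linear dip of the $\varepsilon$-optimal bimodal kernels of De Brabanter et al. (2011). The new ingredient is the diagonal of $P$, which makes $P$ positive semidefinite.

**Algorithm 1** Leave-One-Out CV with a Corrected Kernel

1. For each tuning parameter $t=(\gamma,h)$ in a finite deterministic set $\mathcal Q_n$, compute the kernel matrix $\Omega_t$, the hat matrix $S_t$ and the matrix $P_t$ in (3).
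2. Fit LS-SVM with kernel matrix $\Omega_t+P_t/\gamma$ and the same $\gamma$. Call its hat matrix $\tilde S_t$.
3. Let $\hat t$ minimize the ordinary LCV score of this machine and return $\tilde S_{\hat t}Y$.

Let $R(t)=n^{-1}\mathbf E\|m-S_tY\|^2$ be the risk of the uncorrected machine.

**Theorem 3** *The matrices $\Omega_t+P_t/\gamma$ are positive semidefinite. Assume further that, for some integer $q\ge1$ and constant $C_0$,*

*(C1) $e_i=\sum_{k\in\mathbb Z}\alpha_kz_{i-k}$, where $\sum|\alpha_k|<\infty$ and the $z_k$ are i.i.d. with mean zero, variance one and $\mathbf Ez_0^{4q}<\infty$;*

*(C2) $\max_{t\in\mathcal Q_n}\max_i(S_t)_{ii}\to0$;*

*(C3) $\operatorname{tr}S_t\le C_0\,nR(t)$ for all $t\in\mathcal Q_n$;*

*(C4) $\sum_{t\in\mathcal Q_n}(nR(t))^{-q}\to0$.*

*Then*

$$\frac{\|m-\tilde S_{\hat t}Y\|^2}{\min_{t\in\mathcal Q_n}\|m-S_tY\|^2}\longrightarrow1\quad\text{in probability.}$$

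Proof: see Appendix B. ■

The denominator is the loss of the original machine at its best tuning parameters. So neither the correction nor ignorance of $\Sigma$ has a first-order cost.

**Remark 4** *The design and the kernel enter only through (C2)–(C4). Condition (C3) holds if $\operatorname{tr}S_t=O(\operatorname{tr}S_t^2)$ uniformly and the spectral density of the errors is bounded away from zero. For such errors, all three conditions hold in the following example. Take an equally spaced design and a periodic translation invariant kernel with eigenvalues $\asymp|j|^{-s}$, $s>1$. Let the grid have $O(\log^2n)$ points, each with $n^\delta\le\operatorname{tr}S_t\le n/\log n$ for some $\delta>0$.*

### 3.2 The Exact Price of Blindness

To obtain exact constants we exclude boundary effects. From now on the index $i$ in (1) runs over the periodic lattice $(\mathbb Z/N\mathbb Z)^d$, with $N$ odd and $n=N^d$. Lags are taken modulo $N$. For $j\in\mathbb Z^d$ with $|j|_\infty<N/2$, put

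$$\lambda_j=2\pi j/N,\qquad\varphi_j(i)=\cos(\lambda_j\cdot i)+\sin(\lambda_j\cdot i).$$

The $\varphi_j$ form an orthonormal basis for $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, whose norm we denote by $\|\cdot\|_n$. They diagonalize every symmetric translation invariant matrix. We make three assumptions.

**(M1)** The errors are centered Gaussian and $\Sigma\varphi_j=f(\lambda_j)\varphi_j$. Here $f$ is a fixed even, continuous and strictly positive function on the torus $[-\pi,\pi]^d$. We write $\sigma^2=(2\pi)^{-d}\int f$ for the limiting variance and $\tau^2=f(0)$ for the long-run variance.

**(M2)** For fixed $\beta,L>0$, the mean lies in the Sobolev ball

$$\Theta=\Big\{m=\sum_j\theta_j\varphi_j:\ \sum_j|j|^{2\beta}\theta_j^2\le L\Big\}.$$

**(M3)** The lags to be ignored are $D=(rB\cap\mathbb Z^d)\setminus\{0\}$. Here $B$ is a fixed compact symmetric neighborhood of the origin, $r\to\infty$ and $r/N\to0$.

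The nonlinear counterpart of $S\succeq0$ is monotonicity.

**Definition 5 (Monotone Estimator)** *An estimator is monotone if $\langle\hat m(y)-\hat m(y'),y-y'\rangle\ge0$ for all $y,y'$.*

With tuning parameters held fixed, every LS-SVM is monotone. So is every least squares fit with a convex penalty, such as the lasso or total variation denoising, since it is a proximal map. So is every posterior mean computed under an i.i.d. Gaussian likelihood of known variance, since its Jacobian is proportional to the posterior covariance.

**Definition 6 (Turán Constant)** *Call $\rho$ admissible if it is a real, continuous, positive definite function on $\mathbb R^d$ that vanishes outside $B$ and has $\rho(0)=1$. The Turán constant of $B$ is $T_B=\sup\int\rho$ over admissible $\rho$.*

Thus $T_B$ is the largest total correlation that can be supported in $B$, and $0<T_B\le\operatorname{vol}(B)$. For Euclidean balls and cubes it is known that $T_B=2^{-d}\operatorname{vol}(B)$; see Kolountzakis & Révész (2003) and the references there.

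Put $A_k=\int_{\mathbb R^d}(1-|x|^\beta)_+^k\,dx$ for $k=1,2$, and

$$\psi(J)=\frac{L}{J^{2\beta}}+\tau^2A_2\frac{J^d}{n}+\sigma^2\Big(T_B\,r^dA_1\frac{J^d}{n}\Big)^2. \tag{4}$$

**Theorem 7** *Assume (M1)–(M3), and let*

$$R_n(D)=\inf_{\hat m}\sup_{m\in\Theta}\mathbf E\|\hat m(Y)-m\|_n^2,$$

*where the infimum is over all measurable estimators that are monotone and $D$-blind. Then*

$$R_n(D)=(1+o(1))\min_{J>0}\psi(J).$$

*This value is attained asymptotically by $D$-blind LS-SVMs with translation invariant positive definite kernels, which may depend on $\beta$, $L$, $\sigma^2$ and $\tau^2$.*

Proof: see Appendix C for the lower bound and Appendix D for the upper bound. ■

Let $\psi_0$ be the sum of the first two terms of (4) and put $R_n^0=\min\psi_0$. This is the asymptotic minimax risk over all estimators (Pinsker, 1980). The third term is the price. Blindness multiplies the $A_1J^d$ degrees of freedom of Pinsker's filter by $T_Br^d$. The additional degrees of freedom are spread over all frequencies, which is why $\sigma^2$ appears in this term instead of $\tau^2$.

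Write $n_*=n^{\beta/(2\beta+d)}$. Then $R_n^0\asymp n_*^{-2}$, and $n_*^2$ is the order of the number of observations in an optimal smoothing window.

**Corollary 8** *Under (M1)–(M3), $R_n(D)/R_n^0\to1$ if and only if $r^d=o(n_*)$. If $r^d/n_*\to\infty$, then*

$$R_n(D)\sim\Big(1+\frac\beta d\Big)L^{\frac d{\beta+d}}\Big(\frac d\beta\Big)^{\frac\beta{\beta+d}}\Big(\frac{\sigma T_BA_1r^d}{n}\Big)^{\frac{2\beta}{\beta+d}}.$$

Proof: see Appendix E. ■

### 3.3 The Drawback Is Due to Positivity

Once monotonicity is dropped, blindness is free up to $n_*^2$ neighbors instead of $n_*$.

**Proposition 9** *Assume (M1)–(M3) and $r^d=o(n_*^2)$. There are symmetric, translation invariant, $D$-blind linear smoothers with zero diagonal whose maximal risk over $\Theta$ is at most $(1+o(1))R_n^0$.*

One might hope to avoid the price by asking only that the last term of (2) be negligible compared with the risk. For translation invariant kernels this is impossible, even when the correlation is weak and known.

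**Proposition 10** *Assume (M2), (M3), $r^d/n_*\to\infty$ and $r^d/n_*^2\to0$. Fix $\varepsilon>0$ and an admissible $\rho$ with $\int\rho>0$. Let the errors have autocovariances*

$$\gamma_k=1_{\{k=0\}}+\varepsilon r^{-d}\rho(k/r).$$

*Consider translation invariant LS-SVM hat matrices whose maximal risk over $\Theta$ is at most $C_1n_*^{-2}$. Then, for large $n$,*

$$n^{-1}\operatorname{tr}(H\Sigma)\ge c\,\varepsilon\,n_*^{-2},$$

*where $c>0$ depends only on $C_1,L,\beta,d$ and $\rho$.*

Proofs: see Appendix F. ■

For these errors, the smoothers of Proposition 9 have a correlation term exactly equal to zero.

**Remark 11** *In Theorem 7, $r$ is the range against which protection is demanded. It need not be the range of the actual errors. For one fixed short-memory process a slowly growing range is enough, which is why Theorem 3 pays nothing. The lower bound says nothing about estimators that fail to be monotone. These may include SVMs with the $\varepsilon$-insensitive loss and fits with data-dependent tuning.*

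## 4. Illustration

We evaluate the formulas for a curve with two derivatives, so $d=1$, $\beta=2$ and $B=[-1,1]$. The numbers below are limits and do not come from simulations. Here $T_B=1$, $A_1=4/3$ and $A_2=16/15$. Table 1 summarizes Corollary 8 and Proposition 9.

| Range $r\to\infty$ | Blind | Blind and monotone |
|---|---|---|
| $r\ll n^{2/5}$ | $R_n^0\asymp n^{-4/5}$ | $R_n^0$ |
| $r\sim cn^{2/5}$ | $R_n^0$ | $R_n^0$ times a constant $>1$ |
| $n^{2/5}\ll r\ll n^{4/5}$ | $R_n^0$ | $4(L/3)^{1/3}(\sigma r/n)^{4/3}$ |

Table 1: Asymptotic minimax risk for $d=1$ and $\beta=2$.

For the middle row, let $J_0$ minimize $\psi_0$, and let $\vartheta$ be the third term of (4) at $J_0$ divided by $R_n^0$. Substituting $J=yJ_0$ gives

$$R_n(D)/R_n^0\sim\min_{y>0}\Big(\tfrac15y^{-4}+\tfrac45y+\vartheta y^2\Big).$$

For $\vartheta=0.01,\ 0.1,\ 1$ and $10$ this ratio is approximately $1.01,\ 1.10,\ 1.77$ and $5.60$.

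## 5. Conclusion

Although a bimodal kernel cannot be positive definite, its effect on cross-validation can be reproduced by one that is. Under (C1)–(C4), a band correction of the kernel matrix makes ordinary leave-one-out cross-validation asymptotically optimal for LS-SVM. What positive definiteness limits is the range of correlation that can be ignored. In the periodic Gaussian model, a monotone estimator can ignore a growing neighborhood at no first-order cost exactly when its size is negligible relative to the square root of the window size. Beyond that point the cost is given by (4).

## Appendix A. Proof of Lemma 2

Let the columns of $V$ be a Euclidean orthonormal basis of $1_n^\perp$. The vector $a$ lies in their span, and the residual vector is $a/\gamma$. Multiplying the LS-SVM system by $V^T$ gives

$$I-S=V(I+\gamma V^T\Omega V)^{-1}V^T. \tag{5}$$

Since $V^T\Omega V$ can be any positive semidefinite matrix, statement 1 follows. Equation (5) also shows that $S_{ii}<1$.

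Statement 2 is the usual leave-one-out identity (Craven & Wahba, 1979). If $Y_i$ is replaced by $(HY)_i$, the fit without observation $i$ also minimizes the full penalized least squares criterion. Hence $(HY)_i=(SY)_i+S_{ii}((HY)_i-Y_i)$.

By statement 2,

$$\operatorname{tr}(H\Sigma)=\sum_{i<j}S_{ij}\Sigma_{ij}\big[(1-S_{ii})^{-1}+(1-S_{jj})^{-1}\big].$$

So blindness is sufficient in statement 3. For necessity, take $\Sigma$ with unit diagonal and a single off-diagonal pair $\Sigma_{ij}=\Sigma_{ji}=1/2$. ■

## Appendix B. Proof of Theorem 3

We suppress $t$; all estimates are uniform over $\mathcal Q_n$. Put $\nu=\operatorname{tr}S$, $Z=I-S$, $\mathcal R=nR(t)$ and $\epsilon=\eta^{1/3}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

**Step 1: the corrected hat matrix.** Let $W_{ij}=(1-|i-j|/p)_+$. This is the correlation matrix of a moving average, and its row sums are at most $p$. So $0\preceq W\preceq pI$. Now $P=S\circ(pI-W)$, where $\circ$ is the entrywise product. Schur's product theorem gives

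$$0\preceq P\preceq p\operatorname{diag}(S).$$

This proves the first assertion, and also

$$\|P\|\le p\eta\le\epsilon,\qquad\operatorname{tr}P\le p\nu,\qquad\|P\|\operatorname{tr}P\le p^2\eta\nu\le\epsilon\nu.$$

By (5) and the Woodbury identity,

$$\tilde S=S+ZP'Z,\qquad P'=P^{1/2}(I+P^{1/2}ZP^{1/2})^{-1}P^{1/2}.$$

Moreover $0\preceq P'\preceq P$ and $P-P'\preceq PZP\preceq P^2$. Therefore

$$\|\tilde S-S\|_F^2\le\epsilon\nu,\qquad\|(\tilde S-S)m\|\le\epsilon\|Zm\|,\qquad\operatorname{tr}\tilde S\le2p\nu.$$

Let $\Delta=\operatorname{diag}(\tilde S)$, and let $H$ be the leave-one-out matrix of $\tilde S$. Then $\|\Delta\|\le2p\eta\le1/2$ for large $n$, and $\|\Delta\|_F\le2\sqrt{\epsilon\nu}$. Lemma 2 gives $H-\tilde S=-\Delta(I-\Delta)^{-1}(I-\tilde S)$. Consequently each $X\in\{S,\tilde S,H\}$ satisfies

$$\|X\|\le3,\qquad\|X-S\|_F^2\le C\epsilon\nu,\qquad\|(X-S)m\|\le C\epsilon\|Zm\|. \tag{6}$$

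By (C1), $\sum|\gamma_k|<\infty$, so $\|\Sigma\|$ is bounded. By (C2), $\epsilon\to0$, and by (C3), $\nu\le C_0\mathcal R$. The triangle inequality now yields

$$\mathbf E\|m-XY\|^2=\|(I-X)m\|^2+\|X\Sigma^{1/2}\|_F^2=(1+o(1))\mathcal R. \tag{7}$$

**Step 2: the correlation term.** Put $\Gamma=\Sigma-\sigma^2I$. Both $H$ and $\Gamma$ have zero diagonal, so

$$\operatorname{tr}(H\Sigma)=\operatorname{tr}(H\Gamma)=\operatorname{tr}(\tilde S\Gamma)+\operatorname{tr}\big(\Delta(I-\Delta)^{-1}\tilde S\Gamma\big).$$

The last term is at most $2\|\Delta\|\|\Gamma\|\operatorname{tr}\tilde S\le8\epsilon\nu\|\Gamma\|$ in absolute value. Next,

$$\tilde S-(S+P)=-SP'-ZP'S-(P-P'),$$

so $\|\tilde S-(S+P)\|_1\le2\|P\|\nu+\operatorname{tr}P^2\le3\epsilon\nu$. Finally, $|S_{ij}|\le(S_{ii}+S_{jj})/2$ gives

$$|\operatorname{tr}((S+P)\Gamma)|=\Big|\sum_{i\ne j}S_{ij}\min\Big(1,\frac{|i-j|}p\Big)\gamma_{|i-j|}\Big|\le2\nu\sum_{k\ge1}\min\Big(1,\frac kp\Big)|\gamma_k|.$$

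Since $p\to\infty$, the last sum tends to zero by dominated convergence. Hence

$$\operatorname{tr}(H\Sigma)=o(\nu)=o(\mathcal R). \tag{8}$$

**Step 3: fluctuations.** Under the moment condition in (C1), the inequalities of Whittle (1960) state that

$$\mathbf E(v^Tz)^{2q}\le C\|v\|^{2q},\qquad\mathbf E(z^TFz-\mathbf Ez^TFz)^{2q}\le C\|F\|_F^{2q}$$

for all vectors $v$ and matrices $F$. They extend to infinite sums by truncation and Fatou's lemma. The linear map $z\mapsto(e_1,\dots,e_n)$ has norm $\|\Sigma\|^{1/2}$, so they also hold with $e$ in place of $z$.

We apply them to $\|m-XY\|^2$ and to

$$n\,\mathrm{LCV}-\|e\|^2=\|m-HY\|^2+2e^T(I-H)m-2e^THe.$$

By (6), (C3) and $\|S\|_F^2\le\nu$, every coefficient vector or matrix here has squared Euclidean or Frobenius norm $O(\mathcal R)$. So each of these variables has $2q$-th central moment $O(\mathcal R^q)$. By (7) and (8), each has mean $(1+o(1))\mathcal R$.

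Markov's inequality and (C4) now show that

$$\frac{n\,\mathrm{LCV}(t)-\|e\|^2}{nR(t)},\qquad\frac{\|m-\tilde S_tY\|^2}{nR(t)},\qquad\frac{\|m-S_tY\|^2}{nR(t)}$$

all tend to one in probability, uniformly in $t$. The first limit gives $R(\hat t)/\min_tR(t)\to1$ in probability. The other two complete the proof. ■

## Appendix C. Proof of the Lower Bound in Theorem 7

Put $\kappa=T_Br^d$ and $f_j=f(\lambda_j)$. Let $J$ minimize $\psi$. The first-order condition is

$$LJ^{-2\beta}=\frac d{2\beta}\tau^2A_2\frac{J^d}n+\frac d\beta\sigma^2\Big(\kappa A_1\frac{J^d}n\Big)^2. \tag{9}$$

Since $r^d/n\to0$, this forces $J\to\infty$. It then gives $r^dJ^d/n=O(J^{-\beta})$, so

$$\zeta:=rJ/N\to0.$$

Define $w_j=(1-|j/J|^\beta)_+$ and $\Lambda=\{j:0<|j|<J\}$. Fix $\delta\in(0,1/2)$ and a monotone $D$-blind estimator with finite maximal risk. No $o(1)$ term below depends on the estimator.

**Step 1: reduction to the mean Jacobian.** Let $M(m)=\mathbf E\hat m(m+e)$. This map is smooth on $\mathbb R^n$, because $\hat m(e)$ is square integrable and $e$ is a nondegenerate Gaussian vector. It inherits monotonicity and blindness. Put

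$$M_j=\langle M,\varphi_j\rangle,\qquad s_j(m)=\partial M_j/\partial\theta_j=\langle\varphi_j,\nabla M(m)\varphi_j\rangle\ge0.$$

The variables $\langle e,\varphi_j\rangle$ are independent with variances $f_j/n$. Differentiating their density gives

$$\mathbf{Cov}[\langle\hat m,\varphi_j\rangle,\langle e,\varphi_j\rangle]=s_j(m)f_j/n.$$

By the Cauchy–Schwarz inequality,

$$\mathbf E\|\hat m-m\|_n^2\ge\sum_j(M_j-\theta_j)^2+\frac1n\sum_jf_js_j(m)^2. \tag{10}$$

**Step 2: the prior.** Put $x_0=n^{-1}\sum_\Lambda w_j\sim A_1J^d/n$, and

$$\mu=\frac{\sigma^2\kappa^2x_0}{n},\qquad v_j=\frac{\tau^2w_j/n+\mu}{1-w_j}\quad(j\in\Lambda).$$

Let $A_0$ be the volume of the unit ball. Polar coordinates give $A_1-A_2=dA_2/(2\beta)$ and $A_0-A_1=dA_1/\beta$. By Riemann sums and (9),

$$J^{-2\beta}\sum_\Lambda|j|^{2\beta}v_j=\sum_\Lambda v_j(1-w_j)^2=\sum_\Lambda\Big(\frac{\tau^2w_j}n+\mu\Big)(1-w_j)\sim LJ^{-2\beta}. \tag{11}$$

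Also by (9), $\max_\Lambda|j|^{2\beta}v_j\le J^{2\beta}(\tau^2/n+\mu)=O(J^{-d})$.

Let $\theta_j$ be independent $N(0,v_j')$ variables for $j\in\Lambda$, where $v_j'=(1-2\delta)v_j$, and let $\theta_j=0$ otherwise. Then $\Phi=L^{-1}\sum|j|^{2\beta}\theta_j^2$ has mean $1-2\delta+o(1)$ and variance $O(J^{-d})$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1-\delta]$ and to zero on $[1,\infty)$. Reweight the Gaussian law by $\chi(\Phi)^2/\mathbf E\chi(\Phi)^2$. The resulting prior $\Pi$ has a smooth density with compact support in $\Theta$, and $\mathbf E\chi(\Phi)^2\to1$. Its Fisher information in coordinate $j$ is

$$I_j=\frac{\mathbf E\big[(\theta_j/v_j')^2\{\chi(\Phi)-4L^{-1}|j|^{2\beta}v_j'\chi'(\Phi)\}^2\big]}{\mathbf E\chi(\Phi)^2}\le\frac{1+o(1)}{v_j'},$$

uniformly in $j\in\Lambda$, where the expectations are under the Gaussian law.

For every $j$ put $s_j=\int s_j(m)\,d\Pi\ge0$. For $j\in\Lambda$, integration by parts and the Cauchy–Schwarz inequality give

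$$(1-s_j)^2\le I_j\int(M_j-\theta_j)^2d\Pi.$$

Integrating (10) and using Jensen's inequality, we find that the maximal risk is at least

$$(1-2\delta-o(1))\sum_\Lambda v_j(1-s_j)^2+\frac1n\sum_jf_js_j^2. \tag{12}$$

**Step 3: positivity and blindness.** Put $\bar s=n^{-1}\sum_js_j$ and $x=n^{-1}\sum_\Lambda s_j$. Let $(c_k)$ be an even array supported in $D\cup\{0\}$, and let $c(\lambda)=\sum_kc_k\cos(k\cdot\lambda)$. The matrix $\mathsf C=(c_{i-i'})$ has eigenvalues $c(\lambda_j)$. Blindness gives $\operatorname{tr}(\nabla M\,\mathsf C)=c_0\operatorname{tr}\nabla M$, and hence

$$\frac1n\sum_js_jc(\lambda_j)=c_0\bar s. \tag{13}$$

We use (13) twice. First take $c_k=\rho(k/r)$, with $\rho$ admissible and $\int\rho\ge(1-\delta)T_B$. Then $c(\lambda)\ge0$ everywhere. Since $\zeta\to0$, we have $c(\lambda_j)=r^d(\int\rho+o(1))$ uniformly on $\Lambda$. All $s_j$ are nonnegative, so

$$\bar s\ge(1-\delta-o(1))\kappa x. \tag{14}$$

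Second, take a fixed even trigonometric polynomial that approximates $f$ uniformly. Its frequencies lie in $D\cup\{0\}$ for large $r$. The approximation can be arbitrarily close and $s_j\ge0$, so (13) gives

$$\frac1n\sum_jf_js_j=(\sigma^2+o(1))\bar s.$$

By (14), the indices in $\Lambda$ contribute only $O(x)=O(\bar s/\kappa)$ to this sum. Also $n^{-1}\sum_jf_j\to\sigma^2$. The Cauchy–Schwarz inequality and (14) yield

$$\frac1n\sum_{j\notin\Lambda}f_js_j^2\ge\frac{\big(n^{-1}\sum_{j\notin\Lambda}f_js_j\big)^2}{n^{-1}\sum_jf_j}\ge(1-2\delta-o(1))\sigma^2\kappa^2x^2. \tag{15}$$

**Step 4: minimization.** On $\Lambda$ we have $f_j=\tau^2+o(1)$ uniformly. By (12) and (15), the maximal risk is at least $1-2\delta-o(1)$ times

$$\sum_\Lambda v_j(1-s_j)^2+\frac{\tau^2}n\sum_\Lambda s_j^2+\sigma^2\kappa^2\Big(\frac1n\sum_\Lambda s_j\Big)^2.$$

This expression is convex in $(s_j)_{j\in\Lambda}$. By the definition of $v_j$, its gradient vanishes at $s_j=w_j$. By (11) and Riemann sums, its value there is $(1+o(1))\psi(J)$. Letting $\delta\downarrow0$ proves the lower bound. ■

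## Appendix D. Proof of the Upper Bound in Theorem 7

Keep $J,\zeta,\kappa,f_j$ and $w_j$ from Appendix C, and put $\bar w=n^{-1}\sum_jw_j\sim A_1J^d/n$. Fix $\delta>0$ and put

$$u_*=(1+\delta)\kappa\bar w=O(\zeta^d).$$

Choose $\ell\to\infty$ so slowly that $\ell\zeta^d\to0$ and $\ell^{d+2}/r^d\to0$. Let $\mathcal U$ be the set of arrays $(u_j)$ with

$$u_j=0\quad(|j|<J),\qquad0\le u_j\le u_*\big(1+\ell\,1_{\{|\lambda_j|\le\ell/r\}}\big)\quad(|j|\ge J).$$

We claim that, for large $n$, some $u\in\mathcal U$ satisfies

$$\sum_j(w_j+u_j)\cos(k\cdot\lambda_j)=0\qquad\text{for all }k\in D. \tag{16}$$

**Step 1: separation.** Suppose the claim fails along a subsequence. The set $\mathcal U$ is compact and convex. So there is a polynomial $g(\lambda)=\sum_{k\in D}g_k\cos(k\cdot\lambda)$, with $g_k=g_{-k}$, such that

$$\frac1n\sum_j(w_j+u_j)g(\lambda_j)>0\qquad\text{for all }u\in\mathcal U. \tag{17}$$

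The values $g(\lambda_j)$ have mean zero and are not all zero. Rescale $g$ so that its positive and negative parts satisfy

$$\frac1n\sum_jg_+(\lambda_j)=\frac1n\sum_jg_-(\lambda_j)=1.$$

Discrete Fourier inversion gives $|g_k|\le2$.

Put $G_n(\xi)=r^{-d}g(\xi/r)$. This is the Fourier transform of the even signed measure with mass $r^{-d}g_k$ at $k/r$. These measures are supported in $B$ and have bounded total variation. Hence the $G_n$ are uniformly bounded and uniformly Lipschitz. Along a further subsequence they converge locally uniformly to the Fourier transform $G$ of an even signed measure on $B$.

The points $r\lambda_j$ form a grid of mesh $2\pi r/N\to0$ that eventually covers any fixed ball. Thus, for every fixed $R$,

$$\frac1n\sum_{|\lambda_j|\le R/r}g_\pm(\lambda_j)\longrightarrow(2\pi)^{-d}\int_{|\xi|\le R}G_\pm(\xi)\,d\xi. \tag{18}$$

**Step 2: the limit contradicts the definition of $T_B$.** In (17), give $u_j$ its largest permitted value when $g(\lambda_j)<0$, and set $u_j=0$ otherwise. The Lipschitz bound gives

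$$\frac1n\sum_jw_jg(\lambda_j)=\bar wr^d(G_n(0)+O(\zeta)).$$

Furthermore, $n^{-1}\sum_{|j|<J}g_-(\lambda_j)=O(\zeta^d)=o(1/\ell)$. Dividing (17) by $\bar wr^d$, we obtain

$$G_n(0)\ge(1+\delta)T_B\Big(1+\frac\ell n\sum_{|\lambda_j|\le\ell/r}g_-(\lambda_j)\Big)-o(1). \tag{19}$$

The left side is bounded and $\ell\to\infty$, so (18) forces $G\ge0$. The normalization of $g_+$ and (18) give $(2\pi)^{-d}\int G\le1$.

By Fourier inversion, the limiting measure has a continuous positive definite density $\rho$. This density vanishes outside $B$ and has $\rho(0)\le1$. Therefore $G(0)=\int\rho\le T_B$. But (19) gives $G(0)\ge(1+\delta)T_B$. This contradiction proves the claim.

**Step 3: the estimator.** Averaging $u_j$ and $u_{-j}$ preserves both $\mathcal U$ and (16), so we may take $u$ even. Define $S\varphi_j=s_j\varphi_j$ with $s_j=w_j+u_j$. Then $S$ is symmetric and translation invariant, and it is $D$-blind by (16).

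We have $s_0=1$. Since $u_*(1+\ell)\to0$, we also have $0\le s_j<1$ for $j\ne0$ and large $n$. By Lemma 2, $S$ is an LS-SVM hat matrix. By (5), its kernel matrix can be taken translation invariant, with eigenvalues $s_j/(\gamma(1-s_j))$ for $j\ne0$.

For every $j$ we have $(1-s_j)^2\le|j/J|^{2\beta}$. So the squared bias is at most $LJ^{-2\beta}$ on $\Theta$. The fraction of indices with $|\lambda_j|\le\ell/r$ is $O(\ell^d/r^d)$. As $w$ and $u$ have disjoint supports, the variance is

$$\frac1n\sum_jf_j(w_j^2+u_j^2)\le(1+o(1))\tau^2A_2\frac{J^d}n+u_*^2\big(\sigma^2+o(1)+O(\ell^{d+2}/r^d)\big).$$

The maximal risk is therefore at most $((1+\delta)^2+o(1))\psi(J)$. Letting $\delta$ tend to zero sufficiently slowly completes the proof. ■

## Appendix E. Proof of Corollary 8

Put $z=r^d/n_*$ and substitute $J=yn^{1/(2\beta+d)}$. Then

$$n_*^2\psi(J)=Ly^{-2\beta}+\tau^2A_2y^d+(\sigma T_BA_1z)^2y^{2d}.$$

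The minimum over $y>0$ is continuous and strictly increasing in $z\ge0$, and it equals $n_*^2R_n^0$ at $z=0$. This proves the first statement.

If $z\to\infty$, the sum of the first and third terms has a minimizer tending to zero and a minimum tending to infinity. The middle term is therefore negligible. Minimizing the other two terms gives the stated formula. ■

## Appendix F. Proofs of Propositions 9 and 10

**Proposition 9.** Let $J$ now minimize $\psi_0$, and define $w$ and $\bar w$ as before. Then $\bar w\asymp J^d/n\asymp n_*^{-2}$, so $r^d\bar w\to0$.

Give arrays indexed by $j$ the mean square norm $\|\cdot\|_2$. Let $\mathsf P$ be the orthogonal projection onto the span $\mathcal V$ of the arrays $\cos(k\cdot\lambda_j)$, $k\in D\cup\{0\}$. Every $g\in\mathcal V$ satisfies $\|g\|_\infty^2\le(|D|+1)\|g\|_2^2$. Hence

$$\|g1_{\{|j|<J\}}\|_2^2=O(r^d\bar w)\|g\|_2^2.$$

For large $n$, the map $g\mapsto\mathsf P(g1_{\{|j|\ge J\}})$ is therefore invertible on $\mathcal V$, with inverse of norm at most $2$.

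Choose $g\in\mathcal V$ such that $u=g1_{\{|j|\ge J\}}$ satisfies $\mathsf Pu=-\mathsf Pw$. The Fourier coefficients of $w$ are bounded by $\bar w$, so $\|\mathsf Pw\|_2^2\le(|D|+1)\bar w^2$. It follows that

$$\|u\|_2^2=O(r^d\bar w^2)=o(\bar w),\qquad\|u\|_\infty=O(r^d\bar w)=o(1).$$

The smoother with eigenvalues $w_j+u_j$ has zero entries at all lags in $D\cup\{0\}$. Its squared bias is at most $(1+o(1))LJ^{-2\beta}$, and its variance is $(1+o(1))\tau^2A_2J^d/n$. ■

**Proposition 10.** Let $s_j\ge0$ be the eigenvalues of $S$ and let $\bar s$ be their mean. The bias at $m=\sqrt L|j|^{-\beta}\varphi_j$ shows that $s_j\ge1/2$ for $|j|\le c_1n^{1/(2\beta+d)}$, with $c_1>0$ depending only on $C_1$, $L$ and $\beta$. Since $\Sigma\succeq I$, the variance bound gives $\bar s\le\sqrt{C_1}/n_*$.

Put $c(\lambda)=\sum_k\rho(k/r)\cos(k\cdot\lambda)\ge0$. Because $r^d/n_*^2\to0$, we have $c(\lambda_j)\ge\frac12r^d\int\rho$ on the same range of $j$ for large $n$. Thus

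$$\frac1n\sum_js_jc(\lambda_j)\ge c_2r^dn_*^{-2}$$

for some $c_2>0$. The matrix $H$ has eigenvalues $(s_j-\bar s)/(1-\bar s)$, and the values $c(\lambda_j)$ have mean one. Therefore

$$\frac1n\operatorname{tr}(H\Sigma)=\frac{\varepsilon r^{-d}}{1-\bar s}\Big(\frac1n\sum_js_jc(\lambda_j)-\bar s\Big)\ge\frac{\varepsilon n_*^{-2}}{1-\bar s}\Big(c_2-\frac{\sqrt{C_1}\,n_*}{r^d}\Big).$$

Since $n_*/r^d\to0$, the result follows. ■
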